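# Recall from Noisy Cues in the Rules-and-Facts Model: The Exact Error Exponent per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rules-and-Facts (RAF) model, $n=\alpha d$ Gaussian inputs are labelled by a linear teacher, except for a fraction $\varepsilon$ of facts with random labels. A fact counts as remembered if the network returns its label on the very same input. We ask what it costs to recall facts from noisy cues, which have correlation $\rho<1$ with the stored input and keep its teacher label. We consider networks with $k$ first-layer neurons and an arbitrary readout, taking $d\to\infty$ at fixed $k$.

For all $\alpha,\varepsilon,\rho$, we find the exponential rate in $k$ of the smallest generalization error compatible with near-perfect recall. If $\varepsilon\alpha\ge2\rho^4/(1-\rho^2)^2$, this error is $(1-\rho^2)^{(1+o(1))k/(\varepsilon\alpha)}$. Below that threshold the exponent is strictly smaller than this expression predicts, and is again explicit. The lower bound holds for all weights, and a polynomial-time construction that is given the teacher attains it. For a learner that is not given the teacher, and $\alpha\to\infty$, a width of order $\alpha\log\alpha$ is necessary and sufficient to combine Bayes-optimal generalization with vanishing recall error. We determine its constant within a factor of two.

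## 1 Introduction

A person who knows the capital of France can name it however the question is worded. A memory is useful only if it responds to queries that resemble the stored one. The RAF model of Farné, Boncoraglio and Zdeborová [1] makes memorization an objective alongside generalization, but tests it on the training inputs themselves. Here we test it on perturbed inputs and ask: *how much generalization must a network of a given width give up in order to recall its facts?*

**Exact queries make memorization cheap.** Any $d-1$ points lie on a hyperplane through the origin. Following Baum [3], one can cover all the exceptions to a rule by $O(\alpha)$ hyperplanes and reverse the rule there. This changes the classifier on a null set, so it has no cost in generalization. Noisy cues rule out this device. The cues of a fact fill a region of positive measure, and a narrow network cannot respond to that region without responding to many unrelated inputs.

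**Earlier work.** Ref. [1] computes the memorization and generalization errors of linear, random-feature and kernel methods. It asks whether a network can memorize while reaching the Bayes-optimal rate $1/\alpha$. Ref. [2] extends the kernel analysis to gradient flow. Both use exact queries. Recall from corrupted patterns is a classical theme for associative memories [4], where no rule has to be preserved.

That storing a key with false-positive rate $\delta$ takes $\log(1/\delta)$ units of memory is known from Bloom filters [5,7], and Guo and Li [6] use this to explain hallucination. Those results count bits, whereas our weights are unrestricted real numbers. Laws of robustness [8,9] bound the Lipschitz constant of an interpolating network, rather than its test error.

The closest work is that of Montanari and Zhou [10] on $k$-dimensional projections of $\beta d$ Gaussian points. They show that every such projection is Wasserstein-close to a law whose relative entropy from the Gaussian is $O(k/\beta)$, and they give bounds that are tight up to constant factors. Refs. [11,12] study which projections can be found efficiently. Propositions 4 and 6 below give the exact constant, for large $k$ and every $\beta$, for the problem of telling a noisy projection from a Gaussian.

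Our proofs borrow from the Gaussian broadcast channel. The construction uses dirty-paper coding [13] with the beamformers of uplink–downlink duality [14]. The lower bound uses Sato's idea of choosing the correlations of the noise [15].

**The task.** The inputs $x_1,\dots,x_n$ are i.i.d. with law $\gamma_d=\mathcal N(0,I_d)$. The teacher $w_\star$ is uniform on the unit sphere. With probability $1-\varepsilon$, the label is $y_i=\operatorname{sign}(w_\star\cdot x_i)$. Otherwise sample $i$ is a *fact*, and $y_i$ is a fair sign. A fact whose label contradicts the teacher is an *exception*. Throughout, $\varepsilon,\rho\in(0,1)$ and

$$s=1-\rho^2,\qquad \beta=\varepsilon\alpha/2 .$$

There are about $\beta d$ exceptions.

A *cue* $\tilde x$ of $x$ is the point $x'=\rho x+\sqrt s\,z$, with fresh $z\sim\gamma_d$, reflected in the teacher's hyperplane if $x'$ and $x$ lie on opposite sides of it. Like a paraphrase, a cue does not change what the rule says. The cue of a Gaussian point is again Gaussian.

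**The networks.** A network of *width $k$* is a function $f(x)=h(Wx)$, where $W\in\mathbb R^{k\times d}$ and $h:\mathbb R^k\to\{\pm1\}$ is measurable. This covers any activation, any depth after the first layer, and weights of any size. Both $W$ and $h$ may depend on the data.

**The errors and the order of limits.** With $n/d\to\alpha$ and $k$ fixed, set

$$\mathcal E_{\rm gen}=\limsup_{d\to\infty}\mathbb P\big(f(x)\ne\operatorname{sign}(w_\star\cdot x)\big),\qquad 
\mathcal E_{\rm mem}=\limsup_{d\to\infty}\mathbb P\big(f(\tilde x_i)\ne y_i\big).$$

Here $x$ is a fresh input, $i$ is a uniformly chosen fact, and the probabilities also average over the data and the training. At $\rho=1$ these are the errors of [1]. Limits in $k$ or $\alpha$ are always taken after $d\to\infty$.

**Main message.** The first layer has $k/(\varepsilon\alpha)$ weights per fact. When the facts are numerous enough, each further weight per fact multiplies the best attainable generalization error by $1-\rho^2$, to leading order in the exponent. Equivalently, each weight stores $\frac12\log\frac1{1-\rho^2}$ nats, the Shannon capacity of the channel from a fact to its cue.

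## 2 Characterization of the optimal error in high dimension

### 2.1 The exponent

Let $\beta_c=\rho^4/s^2$, $\zeta=1+\beta^{-1/2}$ and $I(x)=\frac12(x-1-\log x)$. For $-\beta^{-1/2}\le u<\min(1,1/\beta)$, define

$$t(u)=\frac{u}{(1-u)(1-\beta u)},\qquad a(u)=\frac{(1-u)(1-\beta u)}{s},$$

$$\varphi(u)=-u-\log(1-u)-\frac1\beta\log(1-\beta u),\qquad \tau(u)=\zeta^2\big(\rho^2-s\beta\,t(u)\big).$$

Put $\varphi_*=\varphi(-\beta^{-1/2})$. If $\beta\le\beta_c$, let $u_c$ be the unique solution of $\beta u+\sqrt\beta=\rho^2a(u)$ in $[0,\min(1,1/\beta))$. The exponent is

$$
\vartheta(\beta)=\begin{cases}\dfrac1{2\beta}\log\dfrac1s,&\beta\ge\beta_c,\\[3mm]
\displaystyle\max_{0\le u\le u_c}F(u),\quad F(u)=\frac{\varphi(u)-\varphi_*}{2}+I(\tau(u)),&\beta\le\beta_c .\end{cases}\tag{1}
$$

The two expressions agree at $\beta_c$, and $\vartheta$ is positive and continuous. Appendix B shows that

$$\vartheta(\beta)<\frac1{2\beta}\log\frac1s\qquad\text{for }\beta<\beta_c.\tag{2}$$

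### 2.2 Lower bound and attainment

**Theorem 1.** *Every network of width $k$ with $\mathcal E_{\rm gen},\mathcal E_{\rm mem}<\frac12$, even one chosen with knowledge of the teacher, satisfies*

$$(1-2\mathcal E_{\rm mem})\log\frac1{2\mathcal E_{\rm gen}}\le(k+1)\,\vartheta(\beta)+\log2 .$$

**Theorem 2.** *Fix $r\in(0,1]$ and $\eta>0$. For all large $k$ there is a network of width $k$ with*

$$\mathcal E_{\rm mem}\le\frac{1-r}2+\eta,\qquad\mathcal E_{\rm gen}\le e^{-k(\vartheta(r\beta)-\eta)} .$$

*Its first layer is computed from the data and the teacher in time polynomial in $d$. Its readout does not depend on the data or on $d$.*

Theorem 2 describes what a network can represent, as Gardner's capacity does. It needs the teacher, since no learner can go below the Bayes-optimal error. Section 3.3 treats learners.

## 3 Results and their implications

### 3.1 The trade-off between generalization and recall

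For $0<r<1$, let $\delta_k(r)$ be the infimum of $\mathcal E_{\rm gen}$ over networks of width $k$ with $\mathcal E_{\rm mem}\le(1-r)/2$. The two theorems and the continuity of $\vartheta$ give

$$\vartheta(r\beta)\le\liminf_{k\to\infty}\frac1k\log\frac1{\delta_k(r)}\le\limsup_{k\to\infty}\frac1k\log\frac1{\delta_k(r)}\le\frac{\vartheta(\beta)}r .$$

As $r\to1$, both ends tend to $\vartheta(\beta)$. This is therefore the exact exponent for near-perfect recall, at every value of the parameters. When $r\beta\ge\beta_c$ the two ends coincide, and

$$\delta_k(r)=(1-\rho^2)^{(1+o(1))\,k/(r\varepsilon\alpha)} .$$

In this range, an optimal way to forget is to store a fraction $r$ of the exceptions and drop the rest.

### 3.2 A transition in the load

Above $\beta_c$, the information $\beta\vartheta(\beta)$ stored per weight does not depend on the load. Below $\beta_c$ it is strictly smaller. For example, $\rho^2=0.9$ and $\beta=1$ give $\vartheta\approx1.02$, against $\frac12\log10\approx1.15$.

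The construction shows what changes. Above $\beta_c$, the weights are spread over the whole spectrum of the exceptions' sample covariance. Below $\beta_c$, a positive fraction of their norm condenses at the top edge of that spectrum, as in the spherical spin glass [17]. The readout cannot make up the loss by storing facts itself, since Theorem 1 allows it to be arbitrary.

### 3.3 The width needed for the Bayes-optimal rate

**Theorem 3.** *Fix $\varepsilon,\rho\in(0,1)$ and $\nu,\eta>0$. Let $\alpha\to\infty$, and put $k_\alpha=\varepsilon\alpha\log\alpha/\log(1/s)$.*

*(a) Networks with $\mathcal E_{\rm mem}\to0$ and $\mathcal E_{\rm gen}=O(\alpha^{-\nu})$ have width at least $(\nu-o(1))k_\alpha$.*

*(b) Let $\hat w$ be any estimator whose linear classifier has generalization error $\mathcal E_{\rm lin}\to0$. From the data, $\hat w$, $\varepsilon$ and $\rho$, one can construct in time polynomial in $d$ a network of width at most $(1+\nu+\eta)k_\alpha$ with*

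$$\mathcal E_{\rm mem}\to0,\qquad \mathcal E_{\rm gen}\le\mathcal E_{\rm lin}+\alpha^{-\nu}.$$

The posterior mean attains the Bayes-optimal error [18], which is $(1+o(1))C_{\rm BO}(\varepsilon)/\alpha$ in this model [1]. Use it as $\hat w$, with $\nu$ slightly above one. The least width that gives Bayes-optimal generalization with vanishing recall error then lies between $(1-o(1))k_\alpha$ and $(2+o(1))k_\alpha$.

With only a bounded number $w$ of weights per fact, vanishing recall error forces $\liminf\mathcal E_{\rm gen}\ge(1-\rho^2)^w/4$ by Theorem 1. More data then cannot drive the generalization error to zero.

## 4 Conclusion

Once facts must be recalled from noisy cues, every network of bounded width faces a trade-off between memorization and generalization. Eq. (1) gives its exponent.

Three questions remain open: the factor of two at the Bayes-optimal rate, the exact exponent for partial recall when $r\beta<\beta_c$, and the case of widths growing with $d$. Our construction is also a coding scheme with large constants. We do not show that gradient descent approaches it.

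## Appendix A. Random matrix facts

Let $X\in\mathbb R^{m\times d}$ have i.i.d. rows $x_i\sim\gamma_d$, with $m/d\to\beta$, and let $G=X^\top X/d$. Limits are in probability. "Most $i$" means all but $o_P(m)$ indices, and "w.h.p." means with probability tending to one.

We use the following standard facts [19]. First, $\|G\|\to\beta\zeta^2$. The function $t$ maps $(-\beta^{-1/2},\min(1,1/\beta))$ increasingly onto $(-1/(\beta\zeta^2),\infty)$. For $t=t(u)$, the Marchenko–Pastur law gives

$$\tfrac1d\operatorname{tr}(I+tG)^{-1}\to1-\beta u,\quad \tfrac1m\operatorname{tr}G(I+tG)^{-1}\to(1-u)(1-\beta u),\quad\tfrac1m\log\det(I+tG)\to\varphi(u).\tag{3}$$

If $\psi$ is continuous, the matrix $X\psi(G)X^\top/d$ is orthogonally invariant. Hence most of its diagonal entries are within $o(1)$ of its normalized trace.

For $u\ge0$, define

$$N(u)=\frac{(I+t(u)G)^{-1}}{a(u)\,d},\qquad v(u)=\rho^2+\frac s{1-u}\ \ge1,\qquad H(u)=-\frac{\log a(u)+\beta\varphi(u)}2 .$$

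Then $x_i^\top N(u)x_i\to s$ for most $i$, and $\rho^2+\operatorname{tr}N(u)\to v(u)$. The entropy of $\mathcal N(0,N(u))$ is $\frac d2\log\frac{2\pi e}d+dH(u)+o_P(d)$. Direct substitution gives

$$v(u)-\tau(u)/\zeta^2=1/a(u).\tag{4}$$

## Appendix B. Proof of Theorem 1

For $V\in\mathbb R^{k\times d}$ with orthonormal rows and a Borel set $A\subset\mathbb R^k$, let

$$r(V,A)=\frac1m\sum_i\mathbb P_z\big(V(\rho x_i+\sqrt s\,z)\in A\big).$$

**Proposition 4.** *For fixed $k$ and $\lambda>0$,*

$$\sup_{V,A}\Big[\lambda\, r(V,A)-\log\big(1+(e^\lambda-1)\gamma_k(A)\big)\Big]\le k\vartheta(\beta)+o_P(1).$$

The idea is to move the noise from the cues into the weights. One good $V$ then produces a large volume of good weight matrices, and a first-moment bound limits that volume.

**Step 1: finitely many readouts.** Absorbing a rotation into $A$, we may assume that $VGV^\top$ is diagonal. The functions $y\mapsto\mathbb P_{\xi\sim\gamma_k}(\rho y+\sqrt s\,\xi\in A)$ are bounded and Lipschitz, uniformly in $A$. The fraction of $i$ with $|Vx_i|>R$ is at most $k\|X\|^2/(mR^2)$, uniformly in $V$.

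By Arzelà–Ascoli, finitely many sets therefore approximate all pairs $(r(V,A),\gamma_k(A))$ to any given accuracy. Approximate their indicators in $L^1$ on a large ball by Lipschitz functions. It then suffices to fix one Lipschitz $\psi:\mathbb R^k\to[0,1]$ and bound $\lambda r-\Lambda$ uniformly in $V$, where

$$r=\frac1m\sum_i\mathbb E\,\psi(\rho Vx_i+\sqrt s\,\xi),\qquad\Lambda=\log\int e^{\lambda\psi}d\gamma_k .$$

Fix a small $\eta>0$. Below, $o_\eta(1)$ denotes terms that vanish when $d\to\infty$ and then $\eta\to0$.

**Step 2: volumes of shells.** For $v\ge1$ and $s\le\tau\le s+\rho^2\zeta^2$, let

$$\mathcal S(v,\tau)=\big\{w\in\mathbb R^d:\ \big||w|^2-v\big|\le\eta,\ \big||Xw|^2/m-\tau\big|\le\eta\big\}.$$

Write its volume as $(2\pi e/d)^{d/2}e^{dL(v,\tau)}$. We claim that w.h.p.

$$L(v,\tau)\le\min\Big\{\tfrac12\log v-\beta I(\tau/v),\ \ \tfrac12\log(v-\tau/\zeta^2)-\tfrac\beta2\varphi_*\Big\}+o_\eta(1).\tag{5}$$

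For fixed $w$, the ratio $|Xw|^2/|w|^2$ has law $\chi^2_m$. The first bound follows from the Chernoff bound, Fubini's theorem and Markov's inequality.

For the second, take $t'=t(u')$ with $u'>-\beta^{-1/2}$, and put $q=v+t'\beta\tau>0$. On the shell, $w^\top(I+t'G)w=q+o_\eta(1)$. Compare the indicator of the shell with $\exp(-d\,w^\top(I+t'G)w/2q)$ and integrate. By (3), $L\le\frac12\log q-\frac\beta2\varphi(u')+o_\eta(1)$. Now let $u'\downarrow-\beta^{-1/2}$.

**Step 3: good matrices are rare.** Fix $(v_j,\tau_j)_{j\le k}$ and a number $r'$. Let $\mathcal B$ be the set of $U\in\mathbb R^{k\times d}$ such that:

- row $j$ lies in $\mathcal S(v_j,\tau_j)$;
- the off-diagonal entries of $T=UX^\top XU^\top/m$ are at most $\eta$ in absolute value;
- $\frac1m\sum_i\psi(Ux_i)\ge r'$.

The first two conditions depend on $X$ only through $G$. Fix $G$ and a matrix $U$ satisfying them. By left orthogonal invariance, $XU^\top$ has the law of $\sqrt m\,Z(Z^\top Z)^{-1/2}T^{1/2}$, with $Z$ an $m\times k$ standard Gaussian matrix.

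This matrix is independent of the event $\Omega=\{\|Z^\top Z/m-I\|\le\eta\}$, whose probability tends to one. On $\Omega$, replacing it by $ZT^{1/2}$ changes the average of $\psi$ by $O(\eta)$. Also on $\Omega$, the density of $ZT^{1/2}$ with respect to $\gamma_k^{\otimes m}$ is at most $\exp(m\sum_jI(\tau_j)+O(\eta m))$. A Chernoff bound under $\gamma_k^{\otimes m}$ shows that the third condition has conditional probability at most

$$\exp\Big(m\Big[\sum_jI(\tau_j)-\lambda r'+\Lambda+o_\eta(1)\Big]\Big).$$

By Fubini and Markov, w.h.p.

$$\frac1d\log\frac{\operatorname{vol}\mathcal B}{(2\pi e/d)^{kd/2}}\le\sum_jL(v_j,\tau_j)+\beta\Big[\sum_jI(\tau_j)-\lambda r'+\Lambda\Big]+o_\eta(1).\tag{6}$$

Bounds (5) and (6) hold simultaneously on any fixed finite grid of parameters.

**Step 4: one good matrix gives many.** Given $V$ with rows $V_j$, round $s+\rho^2|XV_j|^2/m$ to a point $\tau_j$ of a grid of mesh $\eta/2$ in $[s,s+\rho^2\zeta^2]$. To each grid point we assign a value $u\ge0$, specified in Step 5. Let $u_j$ be the value assigned to $\tau_j$, and put $v_j=v(u_j)$.

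Let $U=\rho V+\Xi$, where the rows of $\Xi$ are independent with laws $\mathcal N(0,N(u_j))$. Since $\|N(u_j)\|=O(1/d)$, the matrix $U$ meets the first two conditions of Step 3 with probability $1-o(1)$, uniformly in $V$.

For most $i$, the covariance of $\Xi x_i$ is $sI+o(1)$. So $\frac1m\sum_i\psi(Ux_i)$, which lies in $[0,1]$, has mean $r+o_P(1)$ over $\Xi$. Hence $\mathbb P_\Xi(U\in\mathcal B)\ge\eta/2$ for a grid value $r'\ge r-3\eta$.

The negative log-density of $\Xi$ equals its entropy up to $O_P(\sqrt d)$. The left side of (6) is therefore at least $\sum_jH(u_j)-o_P(1)$. Combining this with (5) and (6),

$$\lambda r-\Lambda\le\sum_{j\le k}\min\{\Phi_1,\Phi_2\}(\tau_j,u_j)+o_\eta(1),$$

where, with $v=v(u)$,

$$\Phi_1(\tau,u)=\frac{\log v}{2\beta}-I(\tau/v)-\frac{H(u)}\beta+I(\tau),$$

$$\Phi_2(\tau,u)=\frac{\log(v-\tau/\zeta^2)}{2\beta}-\frac{\varphi_*}2-\frac{H(u)}\beta+I(\tau).$$

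**Step 5: choice of the noise.** These functions have four properties.

1. $\Phi_1$ is affine in $\tau$ with slope $(1-1/v)/2\ge0$, and $\Phi_1(\tau,0)=\frac1{2\beta}\log\frac1s$.
2. $\Phi_1=\Phi_2$ at $\tau=\zeta v$, because $\varphi_*=2I(\zeta)+\beta^{-1}\log(1-1/\zeta)$.
3. By (4), $\Phi_2(\tau(u),u)=F(u)$. The equation for $u_c$ says that $a(u_c)v(u_c)=1+\sqrt\beta$, so (4) also gives $\tau(u_c)=\zeta v(u_c)$.
4. $\Phi_2(\cdot,0)$ is strictly decreasing on $(0,\zeta^2)$. Its derivative is $\frac12\big[1-\frac1\tau-\frac1{\beta(\zeta^2-\tau)}\big]$, which is negative for $\tau\ne\zeta$ by Cauchy–Schwarz.

If $\beta\ge\beta_c$, take $u=0$ for every $\tau$ and use property 1. If $\beta<\beta_c$, note that $\tau(u)$ is decreasing, and distinguish three ranges.

- For $\tau\le\tau(u_c)$, take $u=u_c$. Then $\Phi_1\le F(u_c)$ by properties 1–3.
- For $\tau(u_c)\le\tau\le\tau(0)$, take the $u$ with $\tau(u)=\tau$. Then $\Phi_2=F(u)$.
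- For $\tau\ge\tau(0)$, take $u=0$. Then $\Phi_2\le F(0)$ by properties 3 and 4.

In every case the bound is at most $\vartheta(\beta)$. This proves Proposition 4. ∎

**Proof of (2).** For $0\le u\le u_c$,

$$F(u)-\Phi_2(\tau(u),0)=\frac{\beta\varphi(u)-\log(1+\beta t(u))}{2\beta}\le0,$$

by Jensen's inequality applied to the last limit in (3). If $\beta<\beta_c$, then $u_c>0$, so $\tau(u)\ge\zeta v(u_c)>\zeta$. Hence $F(u)<\Phi_2(\zeta,0)=\frac1{2\beta}\log\frac1s$. ∎

**Proof of Theorem 1.** Given the teacher and the set of exceptions, their inputs are i.i.d. Gaussian. Their number satisfies $m/d\to\beta$, and they form a fraction $\frac12+o_P(1)$ of the facts.

Let $\mathcal A$ be the set where $f$ disagrees with the teacher, together with its mirror image in the teacher's hyperplane. Its Gaussian measure is at most twice the generalization error. Membership in $\mathcal A$ depends only on a $(k+1)$-dimensional projection, onto a space containing $w_\star$ and the rows of $W$. If an exception is recalled from its cue, then the unreflected point $x'$ lies in $\mathcal A$.

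Apply Proposition 4 in dimension $k+1$. Take expectations, and apply Jensen's inequality to the logarithm. For any $p\in(2\mathcal E_{\rm gen},1)$, this gives

$$\lambda(1-2\mathcal E_{\rm mem})-\log(1+(e^\lambda-1)p)\le(k+1)\vartheta(\beta).$$

Choose $\lambda=\log(1/p)$ and let $p\downarrow2\mathcal E_{\rm gen}$. ∎

## Appendix C. Proof of Theorem 2

### C.1 A quantizer with exact first and second moments

The following lemma is a variant of channel simulation by rejection sampling [16]. Write

$$D(S,\sigma)=\tfrac12\big(|S|^2+\ell\sigma^2-\ell-\ell\log\sigma^2\big)$$

for the relative entropy of $\mathcal N(S,\sigma^2I_\ell)$ with respect to $\gamma_\ell$.

**Lemma 5.** *Fix $\sigma_0\in(0,1)$. For every large $\ell$ there is a finite codebook in $\mathbb R^\ell$, carrying a probability distribution $\pi$, with the following property. For all $S\in\mathbb R^\ell$ and $\sigma\in[\sigma_0,1]$, there are a random vector $M$ and a random codeword $\mu$ such that:*

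*(a) $\mathbb EM=S$, $\operatorname{Cov}M=\sigma^2I$ and $\mathbb E|M-S|^4\le C\ell^2$;*

*(b) $\mathbb E|M-\mu|^2\le o(\ell)+(\ell+|S|^2)\mathbf 1\{|S|>\ell^{3/4}\}$;*

*(c) $\mathbb E\log(1/\pi(\mu))\le D(S,\sigma)+o(\ell)$.*

*The constant $C$ and the $o(\ell)$ terms are uniform in $S$ and $\sigma$.*

*Proof.* Let $\mu_0=0$, and draw $\mu_1,\mu_2,\dots$ independently from $\gamma_\ell$. First fix $(S,\sigma)$ with $|S|\le\ell^{3/4}$.

Let $P$ be the law of $S+\sigma c$, where $c\sim\gamma_\ell$ is conditioned on $\big||c|^2-\ell\big|\le\ell^{7/8}$ and $|S\cdot c|\le\ell^{7/8}$. This event is symmetric and, by Chebyshev's inequality, has probability $1-o(1)$. So $P$ has mean $S$ and covariance $\sigma^2I+o(1)$ in operator norm. Before conditioning, the log-density relative to $\gamma_\ell$ is

$$D(S,\sigma)+\sigma S\cdot c+\tfrac12(\sigma^2-1)(|c|^2-\ell).$$

Thus $dP/d\gamma_\ell\le\bar w:=2\exp(D(S,\sigma)+2\ell^{7/8})$.

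Accept each $\mu_j$, $j\ge1$, with probability $(dP/d\gamma_\ell)(\mu_j)/\bar w$. The accepted words are i.i.d. with law $P$. Except with probability $e^{-\ell^8/4}$, the first $\ell^8$ of them have index at most $\lceil2\ell^8\bar w\rceil$. By Hoeffding's inequality, each empirical first and second moment of the corresponding vectors $c$ is within $\ell^{-3/2}$ of its mean, except with probability $2e^{-\ell^3/8}$.

Take a union bound over a $1/\ell$-net of pairs $(S,\sigma)$, which has $e^{O(\ell\log\ell)}$ points. We obtain one codebook that works for the whole net. Truncate it at the largest index needed, which is $e^{O(\ell^{3/2})}$, and set $\pi(\mu_j)\propto1/(j+1)$.

For general $|S|\le\ell^{3/4}$, let $\mu$ be uniform on the $\ell^8$ words selected for the nearest net point. Passing to that point changes $D$ by $O(1)$, so (c) holds. Moreover $|\mathbb E\mu-S|=o(1)$ and $\|\operatorname{Cov}\mu-\sigma^2I\|=o(1)$. Choose $\theta=1-o(1)$ with $\theta^2\operatorname{Cov}\mu\preceq\sigma^2I$, and put

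$$M=S+\theta(\mu-\mathbb E\mu)+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2I-\theta^2\operatorname{Cov}\mu),$$

with $\xi$ independent of $\mu$. This gives (a) and (b). If $|S|>\ell^{3/4}$, take $\mu=0$ and $M\sim\mathcal N(S,\sigma^2I)$. ∎

### C.2 Storing a set of points

**Proposition 6.** *Fix $\beta,\eta>0$. There are $\ell\in\mathbb N$, constants $\omega,C>0$, and a continuous function $g:\mathbb R^\ell\to\mathbb R$ with the following property.*

*Let $m/d\to\beta$. Suppose $X=X_0+\Delta$, where $X_0$ is a standard Gaussian $m\times d$ matrix and $\|\Delta\|\le\omega\sqrt d$ w.h.p. For every fixed $B$, a randomized polynomial-time algorithm computes $W^{(1)},\dots,W^{(B)}\in\mathbb R^{\ell\times d}$ from $X$ such that, with $k=B\ell$, the detector*

$$\mathsf D(x)=\mathbf 1\Big\{\sum_{j\le B}g(W^{(j)}x)\ge k(\vartheta(\beta)-\eta)\Big\}$$

*fires on a fresh Gaussian input with probability at most $e^{-k(\vartheta(\beta)-\eta)}+o(1)$. It misses the cue of a uniformly chosen row of $X$ with probability at most $C/B+o(1)$.*

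*Proof.* We take $\Delta=0$ until Step 5, and work on the likely event that $\|G\|$ is close to $\beta\zeta^2$.

**Step 1: parameters.** Choose $u\ge0$ and $u_1\in(-\beta^{-1/2},u)$ such that $P:=\beta(u-u_1)/a\le\rho^2$, where $a=a(u)$. Put

$$\bar\tau=\frac{(1-u_1)(1-\beta u_1)}a+(\rho^2-P)\zeta^2,\qquad\bar\vartheta=\frac{\varphi(u)-\varphi(u_1)}2+I(\bar\tau).$$

If $\beta>\beta_c$, take $u=0$ and $u_1=-\rho^2/(s\beta)$. Then $P=\rho^2$, $\bar\tau=1-u_1$ and $\bar\vartheta=\frac1{2\beta}\log\frac1s$.

If $\beta\le\beta_c$, take the maximizer $u$ in (1) and let $u_1\downarrow-\beta^{-1/2}$. The condition $u\le u_c$ ensures $P\le\rho^2$, and $\bar\vartheta\to F(u)$.

In both cases we may assume $\bar\vartheta\ge\vartheta(\beta)-\eta/8$.

**Step 2: directions for one block.** Put the points in a uniformly random order, and number them in that order. With $t=t(u)$ and $t_1=t(u_1)<t$, define

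$$K_i=\frac1a\Big(dI+t\sum_{j<i}x_jx_j^\top+t_1\sum_{j\ge i}x_jx_j^\top\Big)^{-1},\qquad1\le i\le m+1 .$$

These matrices are positive definite, with norm $O(1/d)$. Also $K_{m+1}=N(u)$, and $K_i-K_{i+1}=b_ib_i^\top$ for some vector $b_i$.

Let $\Sigma_0=(\rho^2-P)G^q/\operatorname{tr}G^q$, with $q$ a large fixed integer, and write $\Sigma_0=\sum_{j=1-d}^0b_jb_j^\top$. Set

$$\Sigma=\sum_{j=1-d}^mb_jb_j^\top=\Sigma_0+K_1-K_{m+1}.$$

This matrix does not depend on the order, and $\|\Sigma\|=O(1/d)$. By (3), $\operatorname{tr}\Sigma\to\rho^2$. We rescale all $b_j$ by a common factor to make the trace exactly $\rho^2$. Define

$$Q_i=\sum_{j<i}(b_j\cdot x_i)^2,\quad h_i=b_i\cdot x_i,\quad n_i=s+\sum_{j>i}(b_j\cdot x_i)^2,\quad\tau_i=Q_i+h_i^2+n_i .$$

All four are uniformly bounded. For most $i$, the number $\tau_i=s+x_i^\top\Sigma x_i$ equals $\bar\tau$ up to an error that vanishes as $q\to\infty$. We claim that, for most points,

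$$\mathbb E_{\rm order}\log(1+h_i^2/n_i)\to\varphi(u)-\varphi(u_1).\tag{7}$$

Since $x_i^\top K_{m+1}x_i\to s$, the logarithm in (7) is $R_i+o(1)$, where

$$R_i=\log\frac{x_i^\top K_ix_i}{x_i^\top K_{i+1}x_i}=\log\det K_i-\log\det K_{i+1}.$$

The second equality is the Sherman–Morrison formula combined with the determinant lemma. The sum over $i$ telescopes, so by (3) the average of the $R_i$ has the limit in (7).

It remains to see that all points have asymptotically the same mean. Generate the order from independent uniform arrival times $\theta_j\in[0,1]$. Let $J_{-i}(\theta)$ be the inverse of $dI+\sum_{j\ne i}\omega_jx_jx_j^\top$, where $\omega_j=t$ if $\theta_j<\theta$ and $\omega_j=t_1$ otherwise. Then

$$R_i=\log\frac{1+t\chi}{1+t_1\chi},\qquad\chi=x_i^\top J_{-i}(\theta_i)x_i .$$

The matrix $J_{-i}$ is independent of $x_i$ and has norm $O(1/d)$, so $\chi=\operatorname{tr}J_{-i}(\theta_i)+o_P(1)$. Restoring point $i$ changes the trace by $O(1/d)$, uniformly in $\theta$. Since $R_i$ is bounded, $\mathbb E[R_i\mid X]$ is, up to $o_P(1)$, an integral over $\theta$ that does not depend on $i$. This proves (7).

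**Step 3: writing the block.** We set

$$W=\rho^{-1}\sum_jc_jb_j^\top,\qquad c_j\in\mathbb R^\ell .$$

For $j\le0$, the $c_j$ are independent standard Gaussians. For $i=1,\dots,m$ in turn, compute

$$S_i=\sum_{j<i}(b_j\cdot x_i)c_j,\qquad\kappa_i=\frac{h_i}{h_i^2+n_i},\qquad\sigma_i=(1+\kappa_i^2Q_i)^{-1/2}.$$

Apply Lemma 5 to $(\sigma_i\kappa_iS_i,\sigma_i)$ to obtain $(M_i,\mu_i)$. Define $c_i$ by

$$M_i=\sigma_i(c_i+\kappa_iS_i).$$

This is Costa's choice of auxiliary variable [13].

Given $X$ and the order, the $c_j$ are martingale differences with conditional covariance $I_\ell$ and fourth moment $O(\ell^2)$. All second moments are therefore those of independent standard Gaussians. Burkholder's inequality gives $\mathbb E|S_i|^4=O(\ell^2)$. Lemma 5 then yields

$$\mathbb E|M_i|^2=\ell,\qquad\mathbb E|M_i-\mu_i|^2=o(\ell),\qquad\mathbb E\log\frac1{\pi(\mu_i)}\le-\ell\log\sigma_i+o(\ell).\tag{8}$$

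**Step 4: the score.** Let $Y_i=\rho Wx_i+\sqrt s\,\xi$, with independent $\xi\sim\gamma_\ell$. Then $\mathbb E|Y_i|^2=\ell\tau_i$. Put $e_i=\mathbb E[M_i\cdot Y_i]/\ell$ and $V_i=\tau_i-e_i^2$. We have $V_i\ge s$ and $\mathbb E|Y_i-e_iM_i|^2=\ell V_i$. Moreover,

$$\frac{V_i}{\sigma_i^2}=(1+\kappa_i^2Q_i)\tau_i-(h_i+\kappa_iQ_i)^2=\frac{\tau_in_i}{h_i^2+n_i}.\tag{9}$$

Let $\mathcal G$ be a grid of mesh $1/\ell$ in a fixed compact subset of $\mathbb R\times[s,\infty)$ containing all possible pairs $(e_i,V_i)$. Using the same symbols for Gaussian laws and their densities, define

$$g(y)=\max_{\mu,\ (e,V)\in\mathcal G}\ \log\frac{\pi(\mu)\,\mathcal N(y;e\mu,VI_\ell)}{|\mathcal G|\,\gamma_\ell(y)} .$$

Bounding the maximum by a sum gives $\int e^g\,d\gamma_\ell\le1$. To bound $g(Y_i)$ from below, use $\mu=\mu_i$ and the grid point nearest $(e_i,V_i)$. By (8), (9) and Cauchy–Schwarz,

$$\mathbb Eg(Y_i)\ge\frac\ell2\Big(\tau_i-1-\log\frac{V_i}{\sigma_i^2}\Big)-o(\ell)=\ell\Big[I(\tau_i)+\frac12\log\Big(1+\frac{h_i^2}{n_i}\Big)\Big]-o(\ell).$$

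Average over the order and use (7). For $q$ and $\ell$ large, most points satisfy

$$\mathbb E[g(Y_i)\mid X]\ge\ell(\vartheta(\beta)-\eta/4).\tag{10}$$

The conditional variance is bounded by a constant depending on $\ell$, because $|g(y)|\le C_\ell(1+|y|^2)$.

**Step 5: perturbation.** Before rescaling, the matrices $dK_i$ and $d\Sigma_0$ are locally Lipschitz functions of $X/\sqrt d$ in operator norm, uniformly in the order. The numbers $Q_i,h_i^2,n_i-s$ are diagonal entries of $X\Sigma_0X^\top$ and $XK_jX^\top$, or sums and differences of these. So $\Delta$ changes them, and the rescaling factor, by $O(\omega)$. Steps 3 and 4 do not use Gaussianity of $X$. For small $\omega$, (10) therefore holds with $\eta/2$ in place of $\eta/4$.

**Step 6: independent blocks.** Run Steps 2 and 3 independently $B$ times, and stack the blocks into $\mathbf W\in\mathbb R^{k\times d}$. Given $X$, the mean of $\mathbf W\mathbf W^\top$ is $I_k$. By martingale orthogonality, each entry has variance $O(\operatorname{tr}\Sigma^2)=O(1/d)$. Hence, for fresh $z\sim\gamma_d$, the conditional law of $\mathbf Wz$ tends to $\gamma_k$ in total variation. Markov's inequality for $\exp\sum_jg$ gives the bound on false positives.

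The same convergence lets us replace the images of an unreflected cue by $B$ copies of $Y_i$ that are independent given $X$. By Step 5 and Chebyshev's inequality, their total score is below $k(\vartheta(\beta)-3\eta/4)$ with probability at most $C/B$.

Finally, reflection changes the image of the cue by $-2(w_\star\cdot x')\mathbf Ww_\star$. We have $\mathbb E|\mathbf Ww_\star|^2=O(1/d)$, and $w_\star\cdot x'$ is tight for a uniformly chosen row. The score thus changes by $o_P(1)$. ∎

**Proof of Theorem 2.** Store a fraction $r$ of the exceptions with Proposition 6, at load $r\beta$, with accuracy $\eta'<\min(\eta,\vartheta(r\beta))$ and $B=\lfloor(k-1)/\ell\rfloor$. Set

$$f(x)=\operatorname{sign}(w_\star\cdot x)\,(1-2\mathsf D(x)).$$

Then $\mathcal E_{\rm gen}$ is the false-positive probability, which has the stated bound for large $k$.

Unstored exceptions contribute at most $(1-r)/2$ to $\mathcal E_{\rm mem}$, and stored ones at most $C/B$. The remaining facts agree with the teacher. Their cues are Gaussian and independent of the detector, so they contribute at most $\mathcal E_{\rm gen}$. ∎

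## Appendix D. Proof of Theorem 3

Part (a) follows from Theorem 1 and the bound $\vartheta(\beta)\le\log(1/s)/(\varepsilon\alpha)$. We prove part (b).

**Finding the exceptions.** Use the first $\lfloor n/\sqrt\alpha\rfloor$ samples as a pilot, and let $w_0$ be the average of $y_ix_i$ over them. Its component along $w_\star$ tends to $(1-\varepsilon)\sqrt{2/\pi}$. Its orthogonal component has squared norm tending to $\alpha^{-1/2}$. The wedge on which $w_0$ and $w_\star$ disagree therefore has limiting measure $p=\Theta(\alpha^{-1/4})$.

Flag each remaining sample with $y_i\ne\operatorname{sign}(w_0\cdot x_i)$. Outside the wedge, the flagged samples are exactly the exceptions.

Given the teacher, the pilot and the flags, the flagged inputs are i.i.d. with Gaussian density reweighted by $\varepsilon/2+(1-\varepsilon)\mathbf 1_{\rm wedge}$. This law is a mixture of $\gamma_d$ and, with weight $O(p)$, $\gamma_d$ conditioned on the wedge. The conditioning changes only the polar angle in the plane of $w_0$ and $w_\star$. So each flagged input can be coupled to a Gaussian input at mean squared distance $O(p)$.

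**Storing them.** Fix $\beta_0=\max(1,\beta_c)$. Split the flagged samples into $\Gamma=\lfloor(1-\alpha^{-1/2})\beta/\beta_0\rfloor$ groups of size $\lfloor\beta_0d\rfloor$. W.h.p. there are enough of them, and those left over form a fraction $O(p)$ of the data. In each group, the coupling gives $\|\Delta\|^2\le\|\Delta\|_F^2=O(p)\,d$ w.h.p. Proposition 6 therefore applies for large $\alpha$, with any fixed small accuracy $\eta'$.

Give each group the least width $k_0=B\ell$ such that

$$k_0(\vartheta(\beta_0)-\eta')\ge(1+\nu)\log\alpha .$$

Let $\mathsf D$ fire when any group's detector fires, and put $f(x)=\operatorname{sign}(\hat w\cdot x)(1-2\mathsf D(x))$. For small $\eta'$ and large $\alpha$, the width is $\Gamma k_0+1\le(1+\nu+\eta)k_\alpha$. Since $\Gamma\le\alpha$, the false-positive probability is at most $\alpha^{-\nu}$. This gives the bound on $\mathcal E_{\rm gen}$.

**Recall.** A sample is recalled correctly unless one of the following happens.

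1. It is in the pilot, in the wedge, or left over. These samples form a fraction $O(p)$.
2. It is stored, but its cue is missed. This has probability at most $C/B=O(1/\log\alpha)$.
3. It is an unflagged sample outside the pilot, and its cue triggers $\mathsf D$. Given the teacher, the pilot and the flags, such a cue is independent of $\mathsf D$ and has density at most $2$ relative to $\gamma_d$. The probability is at most $2\alpha^{-\nu}$.
4. The vectors $\hat w$ and $w_\star$ disagree on its cue.

For the last case, normalize $\hat w$ and let $\theta$ be its angle to $w_\star$, so that $\limsup_d\mathbb E\theta^2\le\pi^2\mathcal E_{\rm lin}$. For any $y>0$, disagreement implies $|w_\star\cdot\tilde x_i|\le y$ or $|(\hat w-w_\star)\cdot\tilde x_i|\ge y$. The first event has probability at most $y$.

The data matrix has squared norm at most $4n$ w.h.p. On that event, the mean square of $(\hat w-w_\star)\cdot\tilde x_i$ over samples and cue noise is $O(\theta^2)$, however $\hat w$ depends on the data. Case 4 thus has probability at most $y+C\mathcal E_{\rm lin}/y^2$, which vanishes for $y=\mathcal E_{\rm lin}^{1/3}$.

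All four fractions tend to zero as $\alpha\to\infty$. The facts form a fixed fraction $\varepsilon$ of the samples, so $\mathcal E_{\rm mem}\to0$. ∎
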